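# The Number of Sweeps in Fine-Grained Parallel Incomplete Factorization of H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Chow and Patel computes an incomplete LU or Cholesky factorization by asynchronous fixed-point sweeps. It is known to converge locally and to terminate after a number of sweeps that grows with the matrix. This paper proves bounds, in exact arithmetic, that do not involve the dimension. For an H-matrix with unit diagonal and the standard initial guess, the algorithm never breaks down, whatever the sparsity pattern, ordering, or schedule. If the matrix and pattern are symmetric and $\lambda$ is the smallest eigenvalue of the comparison matrix, then $O(\lambda^{-1/2}\log(2/\varepsilon))$ sweeps give relative accuracy $\varepsilon$. We determine the leading constant of the worst-case count and show that no deterministic local method improves its order. We also give a nonsymmetric bound, a bound on the preconditioned condition number after each sweep for Stieltjes matrices, and an explicit basin of attraction for every matrix that has an incomplete LU factorization.

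**Key words.** preconditioning, incomplete factorization, asynchronous iteration, H-matrix

**AMS subject classifications.** 65F08, 65F50, 65Y05

## 1. Introduction

An incomplete LU (ILU) factorization of an $n\times n$ matrix $A$ is usually computed by elimination. Chow and Patel [5] instead regard the entries of the factors as the unknowns of a bilinear system and update them concurrently, in sweeps. Their method is now widely used on GPUs [7]. In their experiments a few sweeps give a good preconditioner, and convergence does not deteriorate as the problem grows.

Their theory does not explain this behavior. It shows that the exact factorization is a point of attraction [5, Thms. 3.4 and 3.5], without estimating the basin. It also shows that the iteration, modified to replace zero pivots, terminates within $m$ sweeps, where $m$ is the number of unknowns [5, Thm. 3.7]. The same argument gives $2n-1$ sweeps. These results rest on the triangular structure of the equations, which does not control the error after a few sweeps.

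This paper gives quantitative versions of both results. The local theorem (Theorem 3.1) has an explicit radius and rate and applies whenever the factorization exists. The global theorem (Theorem 3.2) is our main result. It applies to H-matrices with unit diagonal, started from the standard initial guess or from anywhere in an explicit box. If $K$ bounds the norms of the inverse incomplete factors of the comparison matrix, the worst-case number of sweeps for relative accuracy $\varepsilon$ is
$$
(1+o(1))\,K\log(1/\varepsilon)\quad\text{(symmetric)},\qquad (1+o(1))\,K\log(K/\varepsilon)\quad\text{(nonsymmetric, $\infty$-norm)},
$$
as $K\to\infty$ and $\varepsilon\to0$.

In the symmetric case one may take $K=\lambda^{-1/2}$, where $\lambda$ is the smallest eigenvalue of the comparison matrix. Plain asynchronous sweeps thus have the square-root dependence associated with accelerated methods. Often $K$ is much smaller. For the zero-fill factorization of the naturally ordered 5-point Laplacian, $K=2.62$ is valid on every mesh.

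**Background and related work.** The algorithm has been extended to threshold factorizations [1] and to block factorizations [10], and its tolerance of faults has been studied [6]. A related iteration based on sparse matrix products is analyzed in [4]. Chow and Patel also bound the norm of the Jacobian at points with unit pivots [5, Thms. 3.8 and 3.9], but this does not give contraction along the iteration. We know of no earlier dimension-independent sweep count for general H-matrices and patterns.

Several of our tools are classical. Incomplete factorizations of M-matrices exist by [12], and the use of comparison matrices for H-matrices goes back to [11]. Nested boxes are the standard device for asynchronous iterations [3, 8]. Multiplying a perturbation by the inverse factors is standard in LU perturbation theory [2]. The auxiliary iteration in Appendix B solves a quadratic vector equation in the sense of Poloni [13], who proves monotone convergence and compares splittings for such equations. The asymptotic rate in that theory is the spectral radius of the Jacobian, which is zero for the ILU sweeps.

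The closest analogue of our rate is that of the binomial iteration for the matrix square root [9, Chap. 6]. Its iterates commute, so it reduces to a scalar recurrence. Triangular and pattern projections prevent such a reduction here. Our main new step is to test the iteration against vectors for which its increments decrease monotonically. These vectors turn out to determine the relevant operator norm.

## 2. The parallel ILU algorithm

Matrices are real and arithmetic is exact. Absolute values and inequalities are entrywise. The symbol $\|\cdot\|$ denotes an absolute vector norm, such as a weighted $\ell^p$ norm, and the induced matrix norm. Thus $|H|\le H'$ implies $\|H\|\le\|H'\|$.

### 2.1. Fixed-point iterations

Let $S$ be a sparsity pattern containing the diagonal, and let $P$ be the map that sets entries outside $S$ to zero. The ILU factors are supported on $S$ and satisfy $P(LU)=P(A)$, with $L$ unit lower triangular and $U$ nonsingular upper triangular. The *ILU iteration* [5, Alg. 2] performs, for $(i,j)\in S$, the updates
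$$
l_{ij}\leftarrow\frac1{u_{jj}}\Big(a_{ij}-\sum_{k<j}l_{ik}u_{kj}\Big)\quad(i>j),\qquad
u_{ij}\leftarrow a_{ij}-\sum_{k<i}l_{ik}u_{kj}\quad(i\le j).
$$
When $A$ and $S$ are symmetric, the incomplete Cholesky *(IC) iteration* [5, Alg. 3] seeks an upper triangular $R$ with $P(R^TR)=P(A)$ through
$$
r_{ij}\leftarrow\frac1{r_{ii}}\Big(a_{ij}-\sum_{k<i}r_{ki}r_{kj}\Big)\quad(i<j),\qquad
r_{ii}\leftarrow\Big(a_{ii}-\sum_{k<i}r_{ki}^2\Big)^{1/2}.
$$
A *breakdown* is a division by zero or a square root of a nonpositive number.

We write $L,U,R$ for the exact factors and $\tilde L,\tilde U,\tilde R$ for computed ones. The vector $x$ collects the unknown entries of $I-\tilde L$ and $I-\tilde U$, or those of $I-\tilde R$. The updates are then the components of a map $x\mapsto G(x)$.

### 2.2. Asynchronous sweeps

An *execution* is a sequence of updates, each of which may read any previously stored values of its operands.

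**Definition 2.1.** Initial values have *generation* $0$. The generation of a computed value is one more than the least generation of the values read, and is infinite if none is read. A state is reached *after $p$ sweeps* if all its values have generation at least $p$.

In particular, $p$ passes over $S$ separated by barriers complete $p$ sweeps, whatever happens within a pass. A *synchronous* sweep replaces $x$ by $G(x)$. The next lemma is the argument of [3].

**Lemma 2.2.** *Let $\Omega_0,\Omega_1,\dots$ be nonempty products of intervals, all contained in $\Omega_0$. Suppose that no update breaks down on $\Omega_0$ and that $G(\Omega_q)\subseteq\Omega_{q+1}$ for all $q$. Then no execution started in $\Omega_0$ breaks down, and its state after $p$ sweeps lies in $\Omega_p$.*

*Proof.* By induction on time, every value lies in its interval of $\Omega_0$. Suppose that all values of generation at least $q$ lie in their intervals of $\Omega_q$. A value of generation at least $q+1$ is then a component of $G$ at a point of $\Omega_q$. Induction on $q$ finishes the proof. ∎

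### 2.3. Matrix scaling and initial guess

Except in section 3.1 and Appendix A, we assume as in [5] that $A$ has been scaled to have unit diagonal. Put $B=|I-A|$, so that $I-B$ is the comparison matrix. Our hypothesis for global convergence is
$$
\text{the ILU factorization of } I-B \text{ on } S \text{ has positive pivots.}\tag{H}
$$
If $A$ is an H-matrix, that is, if $\rho(B)<1$, then (H) holds for every pattern and ordering [12].

Write the incomplete factors of $I-B$ as $\bar L\Delta^{-1}$ and $\Delta\bar U$, where $\bar L$ and $\bar U$ have the same positive diagonal $\Delta$. By induction in elimination order, the off-diagonal entries are nonpositive and the pivots are at most $1$. Hence
$$
X:=I-\bar L\ge0,\qquad Y:=I-\bar U\ge0,\qquad \bar L^{-1}\ge I,\qquad \bar U^{-1}\ge I.
$$
Let $K>1$ be any number satisfying the first condition below, and define $\theta$ by the second:
$$
K\ge\max\{\|\bar L^{-1}\|,\|\bar U^{-1}\|\},\qquad \theta=1-1/K.\tag{2.1}
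$$
The *symmetric case* means that $A$ and $S$ are symmetric and the norm is Euclidean. Then $\bar L=\bar U^T$. The IC iteration is considered only in this case.

Let $\bar G$ be the map $G$ for the matrix $I-B$, and let $\bar x\ge0$ be its fixed point. We allow any initial guess in the box
$$
\Omega=\{x:\ |x|\le\bar x\}.
$$
The standard initial guess of [5] copies the entries of $A$ into the factors. It equals $G(0)$, and it lies in $\Omega$ because $|G(0)|=\bar G(0)\le\bar G(\bar x)=\bar x$.

## 3. Convergence theory

### 3.1. Local convergence

Here $A$ is any matrix that has an ILU factorization on $S$. For a positive diagonal matrix $D$, the iteration commutes with the scaling
$$
(A,L,U)\mapsto(D^{-1}AD^{-1},\,D^{-1}LD,\,D^{-1}UD^{-1}).
$$
We may therefore measure errors in the scaling where $|u_{jj}|=1$ for all $j$.

**Theorem 3.1.** *With this scaling, let*
$$
K_0=\max\big\{\|(I-|L-I|)^{-1}\|,\ \|(I-|U-\operatorname{diag}U|)^{-1}\|\big\}.
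$$
*Suppose that the initial error $E=|L^{(0)}-L|+|U^{(0)}-U|$ satisfies $\|E\|\le1/(16K_0^2)$. Then no execution of the ILU iteration breaks down, and after $p$ sweeps*
$$
\max\{\|L^{-1}\tilde L-I\|,\ \|\tilde UU^{-1}-I\|\}\le8K_0^2\,\|E\|\,\Big(1-\frac1{2K_0}\Big)^p.
$$

The proof is in Appendix A. The theorem applies, for example, when the factors of a sufficiently close matrix serve as the initial guess.

### 3.2. Global convergence

For the ILU iteration we use the relative error
$$
\eta=\max\big\{\|\Delta^{-1}(L^{-1}\tilde L-I)\Delta\|,\ \|\Delta^{-1}(\tilde UU^{-1}-I)\Delta\|\big\}.
$$
For the IC iteration we use $\eta=\|\tilde RR^{-1}-I\|_2$. In both cases $\eta$ controls the preconditioner. If $M$ and $\tilde M$ are the products of the exact and the computed factors, then $M^{-1}\tilde M$ is similar to a matrix within $2\eta+\eta^2$ of $I$.

**Theorem 3.2.** *Let $A$ have unit diagonal and satisfy* (H), *and let $K$ and $\theta$ be as in* (2.1). *Put $\gamma=1$ in the symmetric case and $\gamma=K$ otherwise. Then the incomplete factorization of $A$ exists, and every execution of either iteration started in $\Omega$ has the following properties.*

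(a) *It does not break down.*

(b) *After $p+1$ sweeps,*
$$
\eta\le7000\,\gamma\,(1+p/K)^2\,\theta^p,
$$
*provided that the right-hand side is at most $1$.*

(c) *For the IC iteration, $\eta\le8K/(p+2)$ after $p$ sweeps, for every $p\ge0$.*

The proof is in Appendix B. The constants have not been optimized.

**Corollary 3.3.** *Under the same assumptions, let $0<\varepsilon\le1$ and $\Lambda=\log(\gamma/\varepsilon)$. Then $\eta\le\varepsilon$ after at most*
$$
K\big(\Lambda+2\log(1+\Lambda)+17\big)
$$
*sweeps. If $A\ne I$ is an H-matrix, one may take $K=\|(I-B)^{-1}\|$ for every pattern, and $K=(1-\rho(B))^{-1/2}$ in the symmetric case.*

*Proof.* Take $p=\lceil K(\Lambda+2\log(1+\Lambda)+15)\rceil$. Then $1+p/K\le17(1+\Lambda)$ and $\theta^p\le e^{-p/K}$. The bound in (b) is therefore at most $7000\cdot17^2e^{-15}\varepsilon<\varepsilon$.

The matrix $N=\bar L\bar U-(I-B)$ vanishes on $S$ and equals $B+XY$ elsewhere, so $N\ge0$. For an H-matrix it follows that
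$$
(I-B)^{-1}-(\bar L\bar U)^{-1}=(\bar L\bar U)^{-1}N(I-B)^{-1}\ge0.
$$
Each of $\bar L^{-1}$ and $\bar U^{-1}$ is at most $\bar U^{-1}\bar L^{-1}$. In the symmetric case $\|\bar U^{-1}\|^2=\|(\bar L\bar U)^{-1}\|$. ∎

As an example, consider the scaled $(2d+1)$-point Dirichlet Laplacian in $d\ge2$ dimensions, with natural ordering and zero fill. Each pivot is $1$ minus at most $d$ terms of the form $(2d)^{-2}/(\text{earlier pivot})$. By induction, all pivots are at least $\delta=(1+\sqrt{1-1/d})/2$. Also $\bar U=\Delta-\Delta^{-1}B_+$, where the upper triangular part $B_+$ of $B$ satisfies $\|B_+\|_2\le1/2$. Hence
$$
\|\bar U^{-1}\|_2\le\frac{\sqrt\delta}{\delta-1/2}.
$$
On every mesh we may thus take $K=2.62$ for $d=2$ and $K=2.34$ for $d=3$.

Some hypothesis like (H) is needed. If (H) fails, then by continuity $I-tB$ has a zero pivot for some $t\in(0,1]$. Positive definiteness is not a substitute. For the $3\times3$ matrix with unit diagonal and all other entries $3/4$, with the full pattern, the first synchronous IC sweep from the standard guess asks for $\sqrt{1-9/8}$.

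### 3.3. Quality of the preconditioner

Chow and Patel observed that the factors are useful well before they converge. We prove a statement of this kind for Stieltjes matrices, that is, symmetric positive definite matrices with nonpositive off-diagonal entries. Below, $\kappa$ is the ratio of the largest to the smallest eigenvalue.

**Theorem 3.4.** *Let $A$ be a Stieltjes matrix with unit diagonal, let $S$ be symmetric, and let $M=R^TR$. Run the IC iteration from the standard guess for $p$ passes separated by barriers, updating each unknown once per pass with arbitrary timing. Then $\tilde M=\tilde R^T\tilde R$ satisfies*
$$
\kappa(\tilde M^{-1}A)\le2\,\kappa(M^{-1}A)+\frac{32}{\lambda_{\min}(A)\,(p+2)^2}.\tag{3.1}
$$
*Moreover, for every vector $h$ with $Ah\ge0$,*
$$
\sum_{(i,j)\in S}h_ih_j\,|a_{ij}-\tilde M_{ij}|\le\frac{16\,\|h\|_2^2}{(p+2)^2}.\tag{3.2}
$$

The proof is in Appendix C. If $A$ is also diagonally dominant, we may take $h=(1,\dots,1)^T$. The nonlinear residual norm of [5, eq. (4.1)] is then at most $16n/(p+2)^2$, however ill conditioned $A$ may be.

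## 4. Lower bounds

### 4.1. Sharpness of the rate

**Theorem 4.1.** *Fix $K>1$ and $p\ge0$, let $\theta=1-1/K$, and perform $p$ synchronous sweeps from the standard guess.*

(a) *Over Stieltjes matrices with unit diagonal and $\lambda_{\min}(A)\ge K^{-2}$, and symmetric patterns, either iteration has, in the Euclidean norm,*
$$
\sup\eta\ge\frac{\theta^{p+2}}{2(1-\theta^{p+1})}\ge\frac{\theta^{p+2}}2\max\Big\{1,\frac K{p+1}\Big\}.
$$

(b) *Over M-matrices with unit diagonal and $\|A^{-1}\|_\infty\le K$, and all patterns, the ILU iteration has $\sup\eta\ge K\theta^{p+2}$ in the $\infty$-norm.*

*Proof.* (a) Let $\rho=1-K^{-2}$. Take $a_{ij}=-\rho/(2\ell)$ for $0<|i-j|\le\ell$, with zeros outside this band, and let $S$ be the band. Then $\lambda_{\min}(A)\ge K^{-2}$ and $R^TR=A$.

Except in $O((p+1)\ell)$ boundary rows, the IC iterate $I-\tilde R$ is Toeplitz, with diagonals $x_0,\dots,x_\ell$. A sweep maps them to
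$$
x_0'=1-\Big(1-\sum_{s=1}^\ell x_s^2\Big)^{1/2},\qquad
x_t'=\frac{\rho/(2\ell)+\sum_{s=1}^{\ell-t}x_sx_{s+t}}{1-x_0}\quad(t\ge1).
$$
For fixed $p$, induction gives $x_t=O(1/\ell)$ uniformly in $t\ge0$. As $\ell\to\infty$, the sum $\sum_tx_t$ after $q$ sweeps therefore tends to $\sigma_q$, where
$$
\sigma_0=\rho/2,\qquad \sigma_{q+1}=(\rho+\sigma_q^2)/2.
$$
The interior row sums of $\tilde R$ tend to $1-\sigma_p$. By (B.5) below, so do those of $\tilde L^T$ and $\tilde U$ in the ILU iteration.

Let $h=(1,\dots,1)^T$. The boundary entries are bounded independently of $n$, since the iterates lie in $\Omega$ and the exact pivots are at least $K^{-2}$. Letting $n\to\infty$ and then $\ell\to\infty$ gives
$$
(1+\eta)^2\ge\frac{h^T\tilde Mh}{h^TAh}\longrightarrow K^2(1-\sigma_p)^2.
$$
Thus $\sup\eta\ge Ke_p$, where $e_q=\theta-\sigma_q$. These numbers satisfy $e_0=\theta^2/2$ and $e_{q+1}=\theta e_q-e_q^2/2$. Write $e_q=\theta^{q+2}g_q$. Then $0<g_q\le g_0=1/2$ and
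$$
\frac1{g_{q+1}}-\frac1{g_q}=\frac{\theta^{q+1}/2}{1-\theta^{q+1}g_q/2}\le2\theta^{q+1}.
$$
Hence $1/g_p\le2K(1-\theta^{p+1})$, which proves (a).

(b) Let $A=I-\theta\Pi$, where $\Pi$ has ones at $(i,i+1)$ and at $(n,1)$, and let $S$ be full. Then $\|A^{-1}\|_\infty=K$. The only nonzero off-diagonal entries of $L$ are $l_{nj}=-\theta^j$. After $p$ sweeps these are exact for $j\le p+1$ and zero for larger $j$. Since $L^{-1}(\tilde L-L)=\tilde L-L$, $\Delta_{jj}=1$ for $j<n$, and $\Delta_{nn}\le1$, we have $\eta\ge\sum_{j=p+2}^{n-1}\theta^j$. Let $n\to\infty$. ∎

Since $\log(1/\theta)\le1/(K-1)$, accuracy $\varepsilon$ requires at least $(K-1)(\Lambda-\log2)-2$ sweeps in the worst case, with $\Lambda$ as in Corollary 3.3. Together with that corollary, this proves the asymptotic counts in section 1. Part (a) also shows that Theorem 3.2(c) has the right order for $K\ge2$ and $p\le K$.

### 4.2. Optimality among local methods

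One might hope to accelerate the sweeps by overrelaxation or momentum. Say that a deterministic method producing a factor $\tilde R$ on $S$ has *radius* $t$ if each $\tilde r_{ij}$ depends on $A$ only through entries whose indices are within distance $t$ of $\{i,j\}$ in the graph of $S$. The method may know $K$ and $\varepsilon$. Performing $t$ synchronous sweeps from the standard guess is a method of radius $t$, and it remains one with prescribed relaxation or momentum parameters.

**Theorem 4.2.** *Let $K\ge3$, let $0<\varepsilon\le2^{-11}$, and let $S$ be tridiagonal. Suppose that a method of radius $t$ achieves $\|\tilde RR^{-1}-I\|_2\le\varepsilon$ for all tridiagonal Stieltjes matrices, of all orders, with unit diagonal and $\lambda_{\min}\ge K^{-2}$. Then*
$$
t\ge\frac K{12}\log_2\frac{2^{-11}}{\varepsilon}.
$$

*Proof.* Put $\ell=\lfloor K/\sqrt2\rfloor\ge\max\{2,K/3\}$, $\tau=1-1/\ell$, and $b=\tau/(1+\tau^2)$. Then $K^{-2}\le1-2b\le\ell^{-2}$. Let $A=\operatorname{tridiag}(-b,1,-b)$ on the indices $-n_0,\dots,t+3\ell$. Obtain $A'$ by setting the entries $(0,1)$ and $(1,0)$ to zero. Both matrices belong to the stated class. Let $R$ and $R'$ be their Cholesky factors.

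Let $h_j$ vanish for $j\le t$, rise linearly to $1$ at $t+\ell$, remain $1$ until $t+2\ell$, and fall linearly to $0$ at $t+3\ell$. Then
$$
\|Rh\|_2^2=\|R'h\|_2^2=(1-2b)\|h\|_2^2+b\sum_j(h_j-h_{j+1})^2\le4/\ell.
$$
The two outputs of the method agree in the rows $J=\{t+\ell,\dots,t+2\ell-1\}$. Hence the restriction of $(R'-R)h$ to $J$ has norm at most $4\varepsilon/\sqrt\ell$.

For $j\in J$, we have $(Rh)_j=\sqrt{d_j}-b/\sqrt{d_j}$, where $d_j$ is the pivot, and likewise for $R'$. This function of the pivot has derivative at least $1/2$ on $(0,1]$. Solving the recurrence $d_{j+1}=1-b^2/d_j$ gives
$$
d_j'=\frac{1-\tau^{2j+2}}{(1+\tau^2)(1-\tau^{2j})}\ge\frac1{1+\tau^2}+\frac{\tau^{2j}}\ell,\qquad
\lim_{n_0\to\infty}d_j=\frac1{1+\tau^2}.
$$
Therefore $\tau^{2t+4\ell}/(2\sqrt\ell)\le4\varepsilon/\sqrt\ell$. Since $\tau^\ell\ge1/4$, this gives $\varepsilon\ge2^{-11-4t/\ell}$. ∎

## 5. Conclusions and future work

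For H-matrices with unit diagonal, the fine-grained factorization converges from the standard guess under every asynchronous schedule that keeps completing sweeps. The number of sweeps is bounded in terms of the inverse comparison factors, with no dependence on the dimension. The worst-case count is determined to leading order, and for symmetric problems its order is optimal among deterministic local methods.

Three questions remain: (1) whether the factor $(1+p/K)^2$ in Theorem 3.2 can be removed, (2) how rounding errors affect the bounds, and (3) whether a damped iteration has comparable global guarantees when (H) fails.

## Appendix A. Proof of Theorem 3.1

In this appendix only, let $X=|L-I|$ and $Y=|U-\operatorname{diag}U|$. Write $V'$ for the strictly lower triangular part of a matrix $V$, and put $V''=V-V'$. Set
$$
z=\frac{2K_0}{2K_0-1},\qquad L_z=I-zX,\qquad U_z=I-zY.
$$
We have $L_z=(I-X)\big(zI-(z-1)(I-X)^{-1}\big)$. A Neumann series gives $\|L_z^{-1}\|\le K_0/(z-(z-1)K_0)=2K_0-1$, and the same holds for $U_z$. Both inverses are at least $I$ entrywise.

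Define a nondecreasing sequence by $V_0=0$ and
$$
V_{k+1}=E+z\,(V_k'Y+XV_k''+V_k'V_k'').
$$
Since $V_k\le V_{k+1}$, we have $V_{k+1}'U_z+L_zV_{k+1}''\le E+zV_k'V_k''$. Thus
$$
L_z^{-1}V_{k+1}'+V_{k+1}''U_z^{-1}\le L_z^{-1}EU_z^{-1}+z\,(L_z^{-1}V_k')(V_k''U_z^{-1}).
$$
Let $t_k=\max\{\|L_z^{-1}V_k'\|,\|V_k''U_z^{-1}\|\}$ and $\beta=(2K_0-1)^2\|E\|$. Both terms on the left are nonnegative, so $t_{k+1}\le\beta+zt_k^2$. The hypothesis gives $4z\beta\le1$, and hence $t_k\le2\beta$ for all $k$. The sequence therefore has a limit $V\ge E$, and
$$
V'Y+XV''+V'V''\le V/z,\qquad \|L_z^{-1}V'\|,\ \|V''U_z^{-1}\|\le2\beta,\qquad V_{jj}\le2\beta<1.
$$

Suppose that the operands of an update have errors at most $sV$, with $s\le1$. For $i\le j$, the new error is at most $s(V'Y+XV''+V'V'')_{ij}\le sV_{ij}/z$. For $i>j$, the new value $l_{ij}^+$ satisfies
$$
(l_{ij}^+-l_{ij})\,\tilde u_{jj}=-\sum_{k<j}(\tilde l_{ik}\tilde u_{kj}-l_{ik}u_{kj})-l_{ij}(\tilde u_{jj}-u_{jj}).
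$$
Here $|\tilde u_{jj}|\ge1-V_{jj}>0$, so
$$
|l_{ij}^+-l_{ij}|\le s\,\frac{V_{ij}/z-V_{ij}V_{jj}}{1-V_{jj}}\le sV_{ij}/z.
$$

Lemma 2.2 now applies to the boxes of half-widths $z^{-q}V$ centered at the exact factors. Since $|L^{-1}|\le L_z^{-1}$ and $|U^{-1}|\le U_z^{-1}$, both relative errors after $p$ sweeps are at most $2\beta z^{-p}\le8K_0^2\|E\|z^{-p}$. ∎

## Appendix B. Proof of Theorem 3.2

The first lemma reduces every execution to the synchronous iteration for $I-B$. The next three analyze a simpler quadratic iteration. The fifth shows that the actual iteration is at least as fast.

**Lemma B.1.** *Let $\bar y^{(q)}=\bar G^q(0)$. No execution started in $\Omega$ breaks down. The map $G$ has a fixed point $x^*\in\Omega$, and after $q$ sweeps*
$$
|x-x^*|\le2(\bar x-\bar y^{(q)}).
$$

*Proof.* The functions $1/(1-s)$ and $1-\sqrt{1-s}$ have nonnegative Taylor coefficients. Each component of $G$ is therefore a power series with nonnegative coefficients in $x$ and the entries of $I-A$. By (H), the series converge at $(\bar x,B)$, where all divisors and radicands are positive. So they converge absolutely on $\Omega$, and no update breaks down there.

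If $|y|\le\bar y\le\bar x$ and $|x-y|\le\bar x-\bar y$, then expanding each monomial about $y$ gives
$$
|G(y)|\le\bar G(\bar y),\qquad |G(x)-G(y)|\le\bar G(\bar x)-\bar G(\bar y)=\bar x-\bar G(\bar y).
$$
Thus the boxes $\Omega_q=\{x:|x-G^q(0)|\le\bar x-\bar y^{(q)}\}$ satisfy Lemma 2.2, with $\Omega_0=\Omega$.

One sequential pass in elimination order, started at $0$, is an execution. It produces the fixed point $x^*\in\Omega$. Being fixed, $x^*$ lies in every $\Omega_q$, and the bound follows. ∎

For a matrix $W$, let $W^L$ be its strictly lower triangular part plus half its diagonal, and let $W^U=W-W^L$. The matrix $Z=X+Y$ satisfies $Z^L=X$, $Z^U=Y$, and $Z=P(B+XY)$. Define
$$
Z_0=0,\qquad Z_{q+1}=P(B+Z_q^LZ_q^U).
$$
By induction, $0\le Z_q\le Z_{q+1}\le Z$. Put
$$
E_q=Z-Z_q,\qquad F_q=Z_{q+1}-Z_q,\qquad H_q=\bar L^{-1}F_q\bar U^{-1},\qquad \mu_q=\|H_q\|.
$$
These matrices are nonnegative, and they are symmetric in the symmetric case.

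**Lemma B.2.** *For all $q\ge0$,*
$$
F_{q+1}\le F_q^LY+XF_q^U,\tag{B.1}
$$
$$
E_q^L\bar U+\bar LE_q^U+E_q^LE_q^U\le F_q.\tag{B.2}
$$
*Consequently, the nonnegative matrices $T_q=\bar L^{-1}E_q^L$ and $T_q'=E_q^U\bar U^{-1}$ satisfy*
$$
T_q+T_q'+T_qT_q'\le H_q.\tag{B.3}
$$

*Proof.* We have $F_{q+1}=P(F_q^LZ_{q+1}^U+Z_q^LF_q^U)$, which gives (B.1). Next,
$$
E_{q+1}=P(XY-Z_q^LZ_q^U)\le XY-Z_q^LZ_q^U=E_q^LY+XE_q^U-E_q^LE_q^U.
$$
Substituting into $F_q=E_q-E_{q+1}$ gives (B.2). Multiplying by $\bar L^{-1}$ on the left and $\bar U^{-1}$ on the right gives (B.3). ∎

Call a pair of vectors $(w,h)$ *admissible* if $\bar L^Tw\ge0$ and $\bar Uh\ge0$. For such a pair, $w,h\ge0$, $X^Tw\le w$, and $Yh\le h$. Hence (B.1) gives
$$
w^TF_{q+1}h\le w^TF_q^Lh+w^TF_q^Uh=w^TF_qh.\tag{B.4}
$$

Admissible pairs determine $\mu_p$. Since $H_p\ge0$, there are $\phi,\psi\ge0$ with $\|\phi\|_*=\|\psi\|=1$ and $\mu_p=\phi^TH_p\psi$, where $\|\cdot\|_*$ is the dual norm. We call $w=\bar L^{-T}\phi$, $h=\bar U^{-1}\psi$ an *extremal pair for $p$*. It is admissible, and
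$$
\|w\|_*\le K,\qquad \|h\|\le K,\qquad w^TF_qh\le\mu_q\ \text{ for all }q,
$$
with equality in the last relation for $q=p$. By (B.4), the sequence $\mu_p$ is therefore nonincreasing. In the symmetric case we take $\phi=\psi$ to be a Perron vector, so that $w=h$.

**Lemma B.3.** *We have $\mu_p\le2K^2/(p+1)$. In the symmetric case,*
$$
h^TF_ph\le\frac{16\,\|h\|_2^2}{(p+2)^2}\quad\text{whenever }\bar Uh\ge0,
$$
*and hence $\mu_p\le16K^2/(p+2)^2$.*

*Proof.* For an extremal pair for $p$, (B.4) gives
$$
(p+1)\mu_p\le\sum_{q=0}^pw^TF_qh\le w^T(X+Y)h\le2w^Th\le2K^2.
$$

In the symmetric case, let $\bar Uh\ge0$ and $\|h\|_2=1$. Put $\alpha_q=h^TE_qh=2h^TE_q^Uh$, so that $\alpha_0\le2$. By (B.2) and the Cauchy–Schwarz inequality,
$$
\alpha_q-\alpha_{q+1}=h^TF_qh\ge2(E_q^Uh)^T\bar Uh+\|E_q^Uh\|_2^2\ge\alpha_q^2/4.
$$
Thus $1/\alpha_{q+1}\ge1/\alpha_q+1/4$ as long as $\alpha_{q+1}>0$, and so $\alpha_q\le4/(q+2)$. For $q\le p$, (B.4) gives
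$$
(p-q+1)\,h^TF_ph\le\sum_{k=q}^ph^TF_kh\le\alpha_q.
$$
With $q=\lfloor p/2\rfloor$ we have $(q+2)(p-q+1)\ge(p+2)^2/4$, and the claim follows. ∎

**Lemma B.4.** *For all $p,r\ge0$,*
$$
\mu_{p+r}\le30\Big(1+\frac r{2K}\Big)^2\theta^r\mu_p.
$$

*Proof.* If $\theta^{r+1}>1/2$, the claim follows from $\mu_{p+r}\le\mu_p$. Assume that $\theta^{r+1}\le1/2$. Put $\sigma=1+r/(2K)$, and define $z$ by $z\theta=1-2/(2K+r)$. Then
$$
1\le z<1/\theta,\qquad z-(z-1)K=1/\sigma,\qquad z^{-r}=\theta^r\Big(1+\frac2{2K+r-2}\Big)^r\le e^2\theta^r.
$$

Let $L_z=I-zX$ and $U_z=I-zY$. The diagonal entries of $\bar U^{-1}$ are at most $K$, so those of $X$ and $Y$ are at most $\theta$. The Neumann series for $L_z^{-1}$ and $U_z^{-1}$ therefore converge, and $L_z^{-1}\ge\bar L^{-1}$, $U_z^{-1}\ge\bar U^{-1}$. Moreover,
$$
H:=L_z^{-1}F_pU_z^{-1}=\big(zI-(z-1)\bar L^{-1}\big)^{-1}H_p\,\big(zI-(z-1)\bar U^{-1}\big)^{-1},
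$$
which gives $\|H\|\le\sigma^2\mu_p$.

Let $W=\sum_{q=0}^rz^qF_{p+q}$. By (B.1), $W\le F_p+z(W^LY+XW^U)$, that is, $W^LU_z+L_zW^U\le F_p$. Hence
$$
\bar L^{-1}W^L+W^U\bar U^{-1}\le L_z^{-1}W^L+W^UU_z^{-1}\le H.
$$
Both terms on the left are nonnegative, so each is at most $H$. For an extremal pair for $p+r$, (B.4) now gives
$$
\mu_{p+r}\sum_{q=0}^rz^q\le w^TWh=\phi^T\bar L^{-1}W^Lh+w^TW^U\bar U^{-1}\psi\le\phi^THh+w^TH\psi\le2K\sigma^2\mu_p.
$$
Finally, $\sum_{q=0}^rz^q\ge z^r\sum_{q=0}^r\theta^q\ge z^rK/2$. Therefore $\mu_{p+r}\le4e^2\sigma^2\theta^r\mu_p$, and $4e^2<30$. ∎

We now return to the actual updates. Define lower and upper triangular matrices $\hat X_q$ and $\hat Y_q$ on $S$, with common diagonal $I-\Delta_q$, as follows. Start from $\hat X_0=\hat Y_0=0$. Given step $q$, put
$$
s_{ij}=b_{ij}+\sum_{k<\min(i,j)}(\hat X_q)_{ik}(\hat Y_q)_{kj},
$$
and set
$$
(\hat X_{q+1})_{ij}=\frac{s_{ij}}{(\Delta_q)_{jj}}\ \ (i>j),\qquad
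(\hat Y_{q+1})_{ij}=\frac{s_{ij}}{(\Delta_q)_{ii}}\ \ (i<j),\qquad
(\Delta_{q+1})_{jj}=\sqrt{1-s_{jj}}.
$$
In the symmetric case, $I-\hat Y_q$ is the IC iterate represented by $\bar y^{(q)}$. Below, $W^\circ$ denotes the off-diagonal part of $W$.

**Lemma B.5.** *We have $Z_q^L\le\hat X_q\le\hat X_{q+1}\le X$ and $Z_q^U\le\hat Y_q\le\hat Y_{q+1}\le Y$. For the ILU iteration, $\bar y^{(q+1)}$ represents the factors*
$$
I-\hat X_{q+1}^\circ\Delta_q^{-1}\qquad\text{and}\qquad\Delta_{q+1}^2-\Delta_q\hat Y_{q+1}^\circ.\tag{B.5}
$$

*Proof.* The recurrence is monotone between $0$ and its fixed point $(X,Y)$. Its iterates therefore increase and stay below $(X,Y)$. For $(i,j)\in S$ with $i>j$,
$$
(\hat X_{q+1})_{ij}=s_{ij}+(\hat X_{q+1})_{ij}(\hat Y_q)_{jj}\ge(B+\hat X_q\hat Y_q)_{ij},
$$
and similarly for $i<j$. On the diagonal,
$$
2(\hat X_{q+1})_{jj}=s_{jj}+(\hat X_{q+1})_{jj}^2\ge(\hat X_q\hat Y_q)_{jj}.
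$$
Thus $\hat X_{q+1}+\hat Y_{q+1}\ge P(B+\hat X_q\hat Y_q)$, and the lower bounds follow by induction.

Formula (B.5) also follows by induction. The diagonal scalings cancel in each product $l_{ik}u_{kj}$, so the ILU iteration forms the same sums $s_{ij}$, and it divides by $(\Delta_q)_{jj}^2$. ∎

*Proof of Theorem 3.2.* Existence and part (a) are contained in Lemma B.1.

Let $\varepsilon_p\le1$ be the right-hand side in (b), and let $p_0=\lfloor K\rfloor-1$. Since $\theta^{p_0}\ge\theta^{K-1}\ge1/e$, the condition $\varepsilon_p\le1$ forces $p\ge p_0$. Lemma B.3 gives $\mu_{p_0}\le4K$ in general and $\mu_{p_0}\le16$ in the symmetric case. By Lemma B.4,
$$
\mu_p\le30\cdot16\,e\,\gamma\,(1+p/K)^2\theta^p\le\varepsilon_p/5.\tag{B.6}
$$
Since $|x^*|\le\bar x$, Neumann series give
$$
|L^{-1}|\le\Delta\bar L^{-1},\qquad |U^{-1}|\le\bar U^{-1}\Delta^{-1},\qquad |R^{-1}|\le\bar U^{-1}.
$$

For the IC iteration, Lemmas B.1 and B.5 yield $\eta\le2\|T_p'\|$ after $p$ or more sweeps. Here $T_p=(T_p')^T$, so (B.3) gives $\|T_p'\|\le\min\{\mu_p,\sqrt{\mu_p}\}$. Part (b) follows from (B.6), and part (c) from Lemma B.3.

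For the ILU iteration, subtract the exact factors of $I-B$ from (B.5) with $q=p$. The differences are
$$
D_L=X^\circ\Delta^{-1}-\hat X_{p+1}^\circ\Delta_p^{-1},\qquad
D_U=\Delta_{p+1}^2-\Delta^2+\Delta Y^\circ-\Delta_p\hat Y_{p+1}^\circ.
$$
They are nonnegative. By Lemma B.1, after $p+1$ sweeps,
$$
\eta\le2\max\{\|\bar L^{-1}D_L\Delta\|,\ \|\Delta^{-1}D_U\bar U^{-1}\|\}.
$$

For the lower factor, use $\bar L^{-1}\hat X_{p+1}^\circ\le\bar L^{-1}X^\circ=\bar L^{-1}\Delta-I\le\bar L^{-1}\Delta_p$. This gives
$$
\begin{aligned}
\bar L^{-1}D_L\Delta
&=\bar L^{-1}(X-\hat X_{p+1})^\circ+\bar L^{-1}\hat X_{p+1}^\circ\Delta_p^{-1}(\Delta_p-\Delta)\\
&\le\bar L^{-1}\big((X-\hat X_p)^\circ+\Delta_p-\Delta\big)=\bar L^{-1}(X-\hat X_p)\le T_p.
\end{aligned}
$$

For the upper factor, note that $T_p$ and $T_p'$ have the same diagonal. By (B.3),
$$
\Delta^{-1}\Delta_{p+1}-I\le\operatorname{diag}T_p'\le(\mu_p/2)I.
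$$
Since $\Delta_p\ge\Delta$, it follows that
$$
\Delta^{-1}D_U\le(Y-\hat Y_{p+1})^\circ+(I+\Delta^{-1}\Delta_{p+1})(\Delta_{p+1}-\Delta)\le(2+\mu_p/2)E_p^U.
$$
By (B.3) and (B.6), $\eta\le(4+\mu_p)\mu_p\le\varepsilon_p$. ∎

## Appendix C. Proof of Theorem 3.4

Here $A=I-B$, $G=\bar G$, and $R=\bar U$. Let $x^{(q)}$ be the state after $q$ passes. We claim that
$$
0\le x^{(q)}\le G(x^{(q)})\le x^{(q+1)}\le\bar x.
$$
The first two inequalities hold for $x^{(0)}=G(0)$. Suppose that they hold for some $x^{(q)}\le\bar x$. By induction on time within the next pass, every value written lies between the corresponding components of $G(x^{(q)})$ and $\bar x$. Every value read in that pass is then at most its component of $x^{(q+1)}$. Hence $x^{(q+1)}\le G(x^{(q+1)})$, which proves the claim.

Write $\tilde R=I-\tilde Y$. The claim gives $x^{(p)}\ge\bar y^{(p)}$, so $Z_p^U\le\tilde Y\le Y$ by Lemma B.5. The inequality $x^{(p)}\le G(x^{(p)})$ says that $\tilde N=\tilde M-A$ is nonnegative on $S$. Outside $S$, the entries of $\tilde N$ are those of $B+\tilde Y^T\tilde Y$. Thus $\tilde N\ge0$.

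Let $Ah\ge0$. Then $h\ge0$ and $Rh=R^{-T}(A+N)h\ge0$, with $N\ge0$ as in the proof of Corollary 3.3. Therefore $0\le Rh\le\tilde Rh\le(I-Z_p^U)h$, and (B.2) gives
$$
h^T\tilde Mh\le\|(I-Z_p^U)h\|_2^2=\|Rh+E_p^Uh\|_2^2\le h^TMh+h^TF_ph.\tag{C.1}
$$

To prove (3.2), let $N_p=(I-Z_p^L)(I-Z_p^U)-A$. On $S$ this matrix equals $F_p$. Outside $S$ it equals $B+Z_p^LZ_p^U$, which is at most $\tilde N$ there. The first inequality in (C.1) says that $h^T\tilde Nh\le h^TN_ph$. Subtracting the contributions from outside $S$ gives $h^TP(\tilde N)h\le h^TF_ph$. Now apply Lemma B.3.

To prove (3.1), we use the regular splitting theorem [14]: if $A=\tilde M-\tilde N$ and $A^{-1},\tilde M^{-1},\tilde N\ge0$, then $\rho(\tilde M^{-1}\tilde N)<1$. It gives $\lambda_{\max}(\tilde M^{-1}A)<2$.

The largest eigenvalue of $A^{-1}\tilde M$ is $1+\nu$, where $\nu$ is the Perron root of $A^{-1}\tilde N$. If $\nu=0$, then (3.1) is immediate. Otherwise, a Perron vector $h\ge0$ satisfies $Ah=\tilde Nh/\nu\ge0$. By (C.1) and Lemma B.3,
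$$
1+\nu=\frac{h^T\tilde Mh}{h^TAh}\le\lambda_{\max}(A^{-1}M)+\frac{16}{\lambda_{\min}(A)(p+2)^2}.
$$
Since $M_{11}=a_{11}$, we have $\lambda_{\max}(M^{-1}A)\ge1$, and so $\lambda_{\max}(A^{-1}M)\le\kappa(M^{-1}A)$. Combining this with $\kappa(\tilde M^{-1}A)\le2(1+\nu)$ proves (3.1). ∎
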